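# PURE PIXEL IDENTIFIABILITY OF GREEDY SELF-DICTIONARY PURSUIT: A PROOF BY COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the identifiability theorem of Fu, Ma, Chan, Bioucas-Dias and Iordache for self-dictionary simultaneous orthogonal matching pursuit (SD-SOMP). The theorem concerns noiseless convex mixtures of $N$ linearly independent endmembers, each of which has a pure pixel. It states that $N$ iterations of SD-SOMP recover all the endmembers, for every $\ell_q$ selection rule with $1<q\le\infty$. The original proof shows by induction that each selected pixel is pure. We show only that no two selected pixels have an endmember in common, and the pigeonhole principle does the rest. Under the same model, the count also proves the probability-one guarantee for the randomized variant with an absolutely continuous random vector.

## 1. INTRODUCTION

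In the linear mixing model of a hyperspectral image, each pixel is a weighted average of a few material spectra, called endmembers [1]. If every material fills at least one pixel by itself, the endmembers can be recovered by locating these pure pixels in the data.

Well-known methods for this task include the successive projections algorithm (SPA) [2] and vertex component analysis (VCA) [3]. Another line of work [4, 5] treats it as sparse regression under a self-dictionary multiple-measurement vector (SD-MMV) model. Fu *et al.* [6] joined the two by applying greedy pursuit to SD-MMV. Their main theorem, restated in the journal version [7], says that the resulting SD-SOMP algorithm is exact for every $q\in(1,\infty]$, given noiseless data, linearly independent endmembers and pure pixels. The proof in [6] draws on Chan *et al.* [8]. Like the related analyses of Gillis and Vavasis [9] and Gillis [10], it is inductive: assuming that the earlier selections are pure, it works out what the projection does to each endmember and then shows that the next selection is pure and new.

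Here we replace the induction by a count. Whatever was selected earlier, each endmember present in the $k$th selected pixel enters the span of the selections exactly at iteration $k$. The $N$ selected pixels therefore use disjoint sets of endmembers, and there are only $N$ endmembers to go round. The argument needs Jensen's inequality for finite $q$ and the expansion of one square for $q=\infty$. It uses no result from the unmixing literature.

## 2. REVIEW OF SELF-DICTIONARY MMV

This section fixes the setting, which is that of [6].

### 2.1. Signal Model

The data matrix $\mathbf X=[\,\mathbf x[1],\ldots,\mathbf x[L]\,]\in\mathbb R^{M\times L}$ has columns, or *pixels*,

$$\mathbf x[n]=\sum_{i=1}^N s_i[n]\,\mathbf a_i,\qquad s_i[n]\ge0,\qquad \sum_{i=1}^N s_i[n]=1. \tag{1}$$

The endmembers $\mathbf a_1,\ldots,\mathbf a_N$ are linearly independent, and $N$ is known. The *pure pixel assumption* is that every $\mathbf a_i$ occurs as a column of $\mathbf X$, possibly more than once. It implies $\operatorname{rank}\mathbf X=N$.

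### 2.2. Greedy Pursuit

SD-MMV asks for the smallest set of pixels whose convex combinations give all the others. A greedy method selects pixels $\mathbf x[\hat n_1],\ldots,\mathbf x[\hat n_N]$ one at a time. We write

$$V_0=\{\mathbf 0\},\qquad V_k=\operatorname{span}\{\mathbf x[\hat n_1],\ldots,\mathbf x[\hat n_k]\},$$

and let $\mathbf P_k$ be the orthogonal projector onto $V_k^\perp$. The least-squares residual after $k$ selections, denoted by $\mathbf R^{(k)}$ in [6], is then $\mathbf P_k\mathbf X$. Finally,

$$I_k=\{\,i : s_i[\hat n_k]>0\,\}$$

lists the endmembers present in the $k$th selected pixel. This set is nonempty by (1).

## 3. PURE PIXEL IDENTIFIABILITY BY COUNTING

### 3.1. The SD-SOMP Algorithm

SD-SOMP is simultaneous orthogonal matching pursuit [11] with $\mathbf X$ as its own dictionary. In our notation it reads as follows.

> **Algorithm 1: SD-SOMP** [6]
>
> **input:** $\mathbf X$, $N$ and $q$.
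>
> **for** $k=1,\ldots,N$, choose any
>
> $$\hat n_k\in\arg\max_{n=1,\ldots,L}\ \|\mathbf X^T\mathbf P_{k-1}\mathbf x[n]\|_q. \tag{2}$$
>
> **output:** $\mathbf x[\hat n_1],\ldots,\mathbf x[\hat n_N]$.

**Theorem 1** (Fu *et al.* [6, Theorem 1]) *Assume the noiseless model (1) with linearly independent endmembers, and the pure pixel assumption. For every $1<q\le\infty$, SD-SOMP outputs $\mathbf a_1,\ldots,\mathbf a_N$ in some order, however ties in (2) are broken.*

The one standard fact that we need is the strict form of Jensen's inequality. If $\varphi$ is strictly convex and the weights $s_i>0$ sum to one, then $\varphi(\sum_i s_i\mathbf v_i)<\sum_i s_i\varphi(\mathbf v_i)$ unless all the $\mathbf v_i$ coincide. It applies to $\varphi(\mathbf v)=\sum_m|v_m|^q$ for $1<q<\infty$.

*Proof of Theorem 1:* Fix $k\in\{1,\ldots,N\}$, and write

$$\mathbf P=\mathbf P_{k-1},\qquad \mathbf x=\mathbf x[\hat n_k]=\sum_{i\in I_k}s_i\mathbf a_i,\qquad \mu=\|\mathbf X^T\mathbf P\mathbf x\|_q .$$

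Every pixel $\mathbf y$, and in particular every $\mathbf a_i$, satisfies

$$\|\mathbf P\mathbf y\|_2^2\le\|\mathbf X^T\mathbf P\mathbf y\|_q\le\mu, \tag{3}$$

because $\mathbf y^T\mathbf P\mathbf y$ is an entry of $\mathbf X^T\mathbf P\mathbf y$ and $\mathbf x$ is a maximizer. Since $\dim V_{k-1}<N=\operatorname{rank}\mathbf X$, some pixel has $\mathbf P\mathbf y\ne\mathbf 0$. Hence $\mu>0$, and so $\mathbf P\mathbf x\neq\mathbf 0$. We claim that

$$\mathbf P\mathbf a_i=\mathbf P\mathbf x\ne\mathbf 0\qquad\text{for all } i\in I_k. \tag{4}$$

If $q<\infty$, then (3) gives

$$\sum_{i\in I_k}s_i\|\mathbf X^T\mathbf P\mathbf a_i\|_q^q\le\mu^q=\Big\|\sum_{i\in I_k}s_i\mathbf X^T\mathbf P\mathbf a_i\Big\|_q^q, \tag{5}$$

so $\mathbf X^T\mathbf P(\mathbf a_i-\mathbf x)=\mathbf 0$ for $i\in I_k$ by Jensen's inequality. Subtracting the entries of this vector at the pixels $\mathbf a_i$ and $\mathbf x$ yields $\|\mathbf P(\mathbf a_i-\mathbf x)\|_2^2=0$.

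If $q=\infty$, then $\mu=\mathbf z^T\mathbf P\mathbf x$, where $\mathbf z$ is a pixel or the negative of one. By (3),

$$\sum_{i\in I_k}s_i\|\mathbf P\mathbf a_i-\mathbf P\mathbf z\|_2^2=\sum_{i\in I_k}s_i\|\mathbf P\mathbf a_i\|_2^2+\|\mathbf P\mathbf z\|_2^2-2\mu\le0. \tag{6}$$

So the vectors $\mathbf P\mathbf a_i$, $i\in I_k$, coincide, and they equal their average $\mathbf P\mathbf x$. This proves (4).

Now we count. For $i\in I_k$, (4) says that $\mathbf a_i-\mathbf x\in V_{k-1}$ and $\mathbf a_i\notin V_{k-1}$. Thus

$$\mathbf a_i\in V_k\setminus V_{k-1}\qquad\text{for all } i\in I_k. \tag{7}$$

The spaces $V_k$ are nested, so a given $\mathbf a_i$ lies in $V_k\setminus V_{k-1}$ for at most one $k$. Therefore $I_1,\ldots,I_N$ are $N$ disjoint nonempty subsets of $\{1,\ldots,N\}$. They must be the $N$ singletons, which is the assertion. □

### 3.2. The SD-ReOMP Algorithm

The second algorithm of [6] follows the reduction idea of Mishali and Eldar [12], in which the data are merged into one random combination $\mathbf X\boldsymbol\xi$. The same count applies to it.

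> **Algorithm 2: SD-ReOMP** [6]
>
> **input:** $\mathbf X$ and $N$.
>
> Draw one random vector $\boldsymbol\xi\in\mathbb R^L$.
>
> **for** $k=1,\ldots,N$, choose any
>
> $$\hat n_k\in\arg\max_{n=1,\ldots,L}\ |\boldsymbol\xi^T\mathbf X^T\mathbf P_{k-1}\mathbf x[n]|. \tag{8}$$
>
> **output:** $\mathbf x[\hat n_1],\ldots,\mathbf x[\hat n_N]$.

**Theorem 2** (Fu *et al.* [6, Theorem 2]) *Let the data satisfy the assumptions of Theorem 1, and let $\boldsymbol\xi$ have an absolutely continuous distribution on $\mathbb R^L$. With probability one, SD-ReOMP outputs $\mathbf a_1,\ldots,\mathbf a_N$ in some order, however ties in (8) are broken.*

*Proof of Theorem 2:* Consider the finitely many pairs $(\mathbf P,\mathbf d)$ in which $\mathbf P$ projects onto the orthogonal complement of a set of pixels, and $\mathbf d$ is a pixel or a difference of two pixels. If $\mathbf P\mathbf d\ne\mathbf 0$, then $\mathbf X^T\mathbf P\mathbf d\ne\mathbf 0$, because $\mathbf d$ is in the range of $\mathbf X$ and $\mathbf d^T\mathbf P\mathbf d>0$. A finite union of hyperplanes has probability zero. Hence, with probability one,

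$$\boldsymbol\xi^T\mathbf X^T\mathbf P\mathbf d=0\ \Longrightarrow\ \mathbf P\mathbf d=\mathbf 0\qquad\text{for all such pairs.} \tag{9}$$

Fix a $\boldsymbol\xi$ satisfying (9) and an iteration $k$. Put $\mathbf P=\mathbf P_{k-1}$ and $\mathbf x=\mathbf x[\hat n_k]$, and let $\mu$ be the maximum in (8). Some pixel lies outside $V_{k-1}$, so (9) gives $\mu>0$, and thus $\mathbf P\mathbf x\ne\mathbf 0$.

The numbers $\boldsymbol\xi^T\mathbf X^T\mathbf P\mathbf a_i$, $i\in I_k$, lie in $[-\mu,\mu]$. Their weighted average $\boldsymbol\xi^T\mathbf X^T\mathbf P\mathbf x$ is an endpoint of this interval, so they all equal it. Applying (9) with $\mathbf d=\mathbf a_i-\mathbf x$ gives (4), and the count in the proof of Theorem 1 finishes the argument. □

## 4. CONNECTION TO EXISTING PROOFS

We first compare with the proof of Theorem 1 in [6]. Three parts of that proof are no longer needed.

1. *The induction.* In [6], the earlier selections are assumed pure, and the endmembers are relabeled and split into found and remaining ones. The remaining ones must then be shown to stay distinct after projection. Our derivation of (4) uses nothing about $V_{k-1}$ except that its dimension is below $N$. Purity and distinctness of the selections follow together from the count.

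2. *The separate attainment and equality arguments.* For finite $q$, the proof in [6] bounds the score and shows that a pure pixel attains the bound. It then excludes mixed pixels through the equality case of Minkowski's inequality and a cited rank property. Here (5) and one subtraction suffice.

3. *The passage through SPA.* For $q=\infty$, the proof in [6] uses the Cauchy–Schwarz inequality to convert (2) into the SPA rule, and then repeats the argument for that rule. Here the single line (6) replaces both steps.

According to its main text, the journal version [7] also passes through the SPA rule. The comparison above is with the proof printed in [6], and not with the appendix of [7].

Next, consider the short noiseless proofs for SPA and its relatives in [9, Lemma 1 and Theorem 1] and [10]. These treat a fixed strongly convex function of the residual, whereas the function in (2) changes at every iteration. They can be adapted to SD-SOMP, but a direct adaptation keeps the induction on the projected endmembers, and it still needs the conversion to SPA when $q=\infty$.

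Several of our ingredients come from these works. The use of convexity to locate a maximizer is common to [6, 8, 9, 10], and the use of Jensen's inequality in (5) is closest to [9, Lemma 1]. The first inequality in (3) is implicit in the conversion to SPA in [6]. The identity in (6) is the usual expansion of a mean squared distance, and the hyperplane argument behind (9) is that of [6, 12]. We also retain from [6] the distinction between finite and infinite $q$. The contribution here is the count based on (7), which we have not seen used for these algorithms, together with the direct treatment of $q=\infty$.

## 5. CONCLUSION AND DISCUSSION

We proved the noiseless identifiability theorems of [6], under their original assumptions, from one observation: selecting a pixel brings every endmember present in it into the selected span for the first time.

The range of $q$ cannot be extended to $q=1$ when ties are arbitrary. For $\mathbf X=[\,\mathbf e_1,\ \mathbf e_2,\ (\mathbf e_1+\mathbf e_2)/2\,]$, all three pixels have first-iteration score $3/2$, so the mixed one may be selected.

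Because the proof never assumes that earlier selections are pure, it also says something when the endmembers have rank $\rho<N$ and the other assumptions of Theorem 1 hold. The derivation of (7) is unchanged for $k\le\rho$, so $I_1,\ldots,I_\rho$ are still disjoint. Their sizes sum to at most $N$, and hence at most $N-\rho$ of the first $\rho$ selections are mixed. The argument relies on exact equalities, and we make no claim about noisy data.
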